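# Limits of Forecast Windows and Hindsight Tuning for Real-Time EV Charging under I.I.D. Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online charging rule for an electric vehicle (EV) can be helped in two ways: by forecasting prices, and by tuning its parameters on the prices that occur. We determine how much each can achieve, up to an additive constant. The vehicle must charge during a fraction $\kappa$ of its $R$ slots, with $\kappa$ bounded away from 0 and 1. Prices are bounded and i.i.d. with a known law, whose density is positive and Lipschitz near the $\kappa$-quantile and equals $\rho$ there. For an arbitrary forecast, we show that the least expected cost gap to the offline optimum is a weighted sum of the mean-square errors in predicting one number, the count of cheap slots. We then allow an exact $w$-slot forecast and the choice, in hindsight, of the best of $M$ policies. With $L=\ln(R/w)>0$, the least gap is

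$$\frac{\kappa(1-\kappa)}{2\rho}\,L\left(\frac{(L-2\ln M)^+}{L+2\ln M}\right)^{2}+O(1),$$

uniformly in $R$, $w$ and $M$. An optimal design selects the policy by rounding a power-weighted count of the cheap slots. A selection that ignores the order of the prices, such as a rounded hindsight threshold, is asymptotically up to four times less valuable.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $R,\ k,\ \kappa$ | Parking time, required full-power slots, and $k/R$ |
| $F,\ p,\ \rho$ | Price distribution, its $\kappa$-quantile, and the density at $p$ |
| $\sigma^2$ | $\kappa(1-\kappa)$ |
| $w,\ M,\ L$ | Window length, number of candidate policies, and $\ln(R/w)$ |
| $\pi_n,\ x_n,\ \mathcal G_n$ | Price, charging decision and information when $n$ slots remain |
| $\xi_n,\ N$ | $\mathbb 1\{\pi_n\le p\}$ and $\sum_n\xi_n$ |
| $e_n$ | Least mean-square error in predicting $N$ from $\mathcal G_n$ |

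## I. Introduction

A parked EV can wait for low electricity prices, but it must be charged before it leaves. Lyapunov optimization [2] is often used to make this decision in real time. Huang, Chen, Chen and Wierman [1] add two features to it: a forecast window of $w$ slots, and a separate penalty parameter $V_g$ for each group of vehicles. They bound the gap to a long-run relaxation by $B/(wV)$, where $B$ depends on $w$ and $V$, and they leave the analysis of prediction errors to future work.

Their experiments suggest that the second feature matters more. With the same window, the fast-charging cost is 146% of the offline optimum under a common penalty and 101% under per-vehicle penalties. They recommend the largest $V_g$ that still completes the charge. If this value is found on the day being scheduled, it carries information about future prices, just as a forecast does. This raises the question of how the two kinds of information compare when both are used optimally.

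Earlier work falls into two lines. The first studies *stochastic online allocation*. Charging one vehicle is a multi-secretary problem, whose gap is bounded for finitely many prices [3] and logarithmic for regular continuous prices [4], [5]. Bray [5] gives explicit bounds and an exact decomposition for uniform prices. Distributions with gaps are treated in [6], [7], and storage in [8]. These results assume no forecast. Lookahead has been analyzed in admission control [9], [10]. For quadratic costs, the loss has been expressed through forecast revisions in deferrable load control [11] and in hedging [12].

The second line measures *information in bits*. Advice complexity does so for adversarial inputs, for example in knapsack [13] and budgeted allocation [14]. In finance, an insider's additional logarithmic utility is a mutual information [15], and Hardy's inequality appears in the related theory of enlarged filtrations [16]. Source coding with feedforward lets a decoder combine a message with past samples [17]. For Gaussian sources, it suffices there to quantize one linear combination of the samples [18], an idea that we reuse.

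To our knowledge, neither line gives the optimal gap of the charging problem as a function of the available information. Our contributions, under Assumption 1 below, are two-fold.

1. We find the *optimal gap for every forecast*, up to a constant that does not depend on the forecast, and attain it by a virtual-queue algorithm (Proposition 1). An exact window reduces the gap in proportion to $\ln w$. A slot-by-slot noisy forecast is valued by its Brier scores, with weight $1/h$ at lead time $h$.
2. We find the *joint limit of a window and hindsight tuning* (Proposition 2). The lower bound holds for any side information of given mutual information with the prices, and an explicit $M$-valued hint matches it. We also find the weaker limit for hints that ignore the order of the prices (Proposition 3).

Section II states the model and Section III the results. Section IV works out examples, including the algorithm of [1], and Section V concludes. The longer proofs are in the appendices.

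## II. EV Charging Model with Side Information

### A. Offline Problem

In problem P1 of [1], the cost is linear and each constraint involves one vehicle. With the requests fixed, the problem splits over vehicles, so we study one vehicle. The gap of a fleet is a weighted sum of such gaps.

We measure energy in full-power slots, so that the request is $k=E^{\rm req}/(\eta P\Delta t)$ in the notation of [1]. Slots are numbered backward: slot $R$ comes first and slot $1$ last. The offline problem is

$$\textbf{P1:}\qquad\min_x\ \sum_{n=1}^R\pi_nx_n\quad\text{s.t.}\quad 0\le x_n\le1,\quad\sum_{n=1}^Rx_n=k. \tag{1}$$

Prices are nonnegative, so nothing is lost by stopping once $k$ units have been delivered.

**Assumption 1.** The prices are i.i.d. on $[0,\pi_{\max}]$ with known distribution function $F$. The ratio $\kappa=k/R$ lies in a fixed compact interval $\mathcal K\subset(0,1)$. On an open interval $\mathcal J$ with $F(\mathcal J)\supset\mathcal K$, the law has a Lipschitz density that is bounded away from zero.

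This assumption is in force throughout. *All constants $C$ and all $O(\cdot)$ terms depend only on $F$ and $\mathcal K$.* Let $p=F^{-1}(\kappa)$ and $\rho=F'(p)$. There is a $\delta\in(0,1)$, depending only on $F$ and $\mathcal K$, such that $[\kappa-\delta,\kappa+\delta]\subset F(\mathcal J)$ and

$$|F(p+y)-\kappa-\rho y|\le Cy^2\quad(y\in\mathbb R),\qquad|F^{-1}(\kappa+v)-p-v/\rho|\le Cv^2\quad(|v|\le\delta). \tag{2}$$

Also $|F(p+y)-\kappa|\le C|y|$ for all $y$.

### B. Online Policies

An *information structure* is a sequence of $\sigma$-fields $\mathcal G_R\subset\dots\subset\mathcal G_1$ such that $\pi_n$ is $\mathcal G_n$-measurable. It may contain forecasts with any bias or correlation. A policy chooses a $\mathcal G_n$-measurable $x_n$ and satisfies the constraints of (1) almost surely. We write $\operatorname{Gap}(\mathcal G)$ for the infimum of the expected cost over policies, minus the expected optimal value of P1.

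Call slot $n$ *cheap* if $\xi_n=\mathbb 1\{\pi_n\le p\}$ equals one. The number $N$ of cheap slots has mean $k$. Put

$$e_n=\mathbb E\,\operatorname{Var}(N\mid\mathcal G_n). \tag{3}$$

Then $e_n$ is nondecreasing in $n$, and $0\le e_n\le\sigma^2(n-1)$.

## III. Limits of Forecasting and Tuning

### A. Arbitrary Forecasts

We first describe the algorithm. For $R<16$ any policy has a bounded gap, so let $R\ge16$ and $m=\lfloor R^{1/4}\rfloor$. Set $n_i=i^4$ for $0\le i<m$, and $n_m=R$. Block $\mathcal B_i=\{n_{i-1}+1,\dots,n_i\}$ has length $\ell_i=n_i-n_{i-1}$.

> **Algorithm 1: Forecast-corrected virtual queue**
>
> Initialize the virtual backlog $q=k$ and the true backlog $b=k$. For $i=m,\dots,1$:
>
> 1. Set $v_i=\big(q-\mathbb E[\sum_{n\le n_i}\xi_n\mid\mathcal G_{n_i}]\big)/n_i$. Let $\bar v_i$ be $v_i$ clipped to $[-\delta,\delta]$, and let $\theta_i=F^{-1}(\kappa+\bar v_i)$.
> 2. For $n=n_i,\dots,n_{i-1}+1$, set $\tilde x_n=\mathbb 1\{\pi_n\le\theta_i\}$ and charge $x_n=\min\{b,\max\{\tilde x_n,\,b-n+1\}\}$. Update $q\leftarrow q-\tilde x_n$ and $b\leftarrow b-x_n$.
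> 3. Update $q\leftarrow q-\ell_i(v_i-\bar v_i)$.

Step 2 keeps $0\le b\le n$ before slot $n$, so the request is met on every price path. To first order, the algorithm charges when $\rho n_i(\pi_n-p)$ is at most the backlog minus the predicted number of remaining cheap slots. This is a drift-plus-penalty rule whose penalty parameter $\rho n_i$ shrinks with the time left.

**Proposition 1 (Gap under an Arbitrary Forecast).** *For every information structure,*

$$\operatorname{Gap}(\mathcal G)=\frac1{2\rho}\sum_{n=1}^R\frac{e_n}{n^2}+O(1), \tag{4}$$

*and Algorithm 1 attains the right-hand side.*

The proof is in Appendix A. Without forecasts, (4) gives $\frac{\sigma^2}{2\rho}\ln R+O(1)$, in line with [4], [5]. The point of the proposition is that every other forecast enters only through the errors $e_n$.

As an application, suppose that a signal $O_{n,h}$ about slot $n$ is issued $h\ge1$ slots ahead, possibly before the vehicle arrives. Let the tuples $(\pi_n,(O_{n,h})_{h\ge1})$ be i.i.d. over $n$, and let $\mathcal G_n$ be generated by the prices and signals seen so far. The best Brier score for the event "cheap" at lead time $h$ is

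$$\mathrm{BS}_h=\mathbb E\operatorname{Var}(\xi_n\mid O_{n,h'},\,h'\ge h).$$

**Corollary 1 (Value of Slot-by-Slot Forecasts).** *In this setting,*

$$\operatorname{Gap}(\mathcal G)=\frac1{2\rho}\sum_{h=1}^{R-1}\frac{\mathrm{BS}_h}{h}+O(1). \tag{5}$$

*An exact view of the current price and the next $w-1$ prices, $1\le w\le R$, gives $\frac{\sigma^2}{2\rho}\ln(R/w)+O(1)$.*

*Proof.* Independence gives $e_n=\sum_{h<n}\mathrm{BS}_h$. Substitute this in (4) and use $\sum_{n=h+1}^Rn^{-2}=1/h-1/R+O(h^{-2})$. For the exact window, $\mathrm{BS}_h$ is $0$ for $h<w$ and $\sigma^2$ otherwise. ∎

### B. Adding Hindsight Tuning

A *hint* is a random element $Y$ that may depend on all the prices and is shown to the policy on arrival. Together with a window $1\le w\le R$, it defines

$$\mathcal G_n^{w,Y}=\sigma\big(Y,\ \pi_j:\ j>n-w\big).$$

Let $\mathcal I(Y;\pi)$ be the mutual information between $Y$ and $(\pi_1,\dots,\pi_R)$, in nats. A hint with $M$ values has $\mathcal I(Y;\pi)\le\ln M$. This bound remains true if we append to $Y$ any variable that is independent of these prices, such as private randomness or prices outside the stay.

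Tuning a parameter over $M$ values on the realized prices is a special case, with $Y$ equal to the selected value. Define

$$\Psi(L,I)=L\left(\frac{(L-2I)^+}{L+2I}\right)^2\quad(L>0),\qquad\Psi(0,I)=0. \tag{6}$$

**Proposition 2 (Joint Limit of Window and Hint).** *Let $1\le w\le R$ and $L=\ln(R/w)$.*

*(a) Every hint with $\mathcal I(Y;\pi)\le I$ satisfies*

$$\operatorname{Gap}(\mathcal G^{w,Y})\ge\frac{\sigma^2}{2\rho}\Psi(L,I)-C. \tag{7}$$

*(b) For every integer $M\ge1$, there is a hint with at most $M$ values for which Algorithm 1 has gap at most $\frac{\sigma^2}{2\rho}\Psi(L,\ln M)+C$.*

The proof is in Appendix B. For $L>0$ and $M\ge2$, the hint in (b) is a rounding of

$$T_R=\sum_{n=1}^R\omega_n\frac{\xi_n-\kappa}{\sigma},\qquad\omega_n=\int_{n-1}^nx^{(r-1)/2}\,dx,\qquad r=\min\Big\{1,\frac{2\ln M}{L}\Big\}. \tag{8}$$

As prices are observed, their contributions can be subtracted from the hint. Since late slots have larger weights, the remainder stays informative about the remaining slots over many time scales.

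Freezing the hint in Algorithm 1 at each of its values gives $M$ policies, each feasible on every path. Conversely, the index of the cheapest of $M$ policies is a hint. Hence the optimal gap for *the best of $M$ window policies in hindsight* is $\frac{\sigma^2}{2\rho}\Psi(L,\ln M)+O(1)$.

The shape of $\Psi$ comes from one inequality. Define

$$\zeta_n=\frac{\xi_n-\kappa}{\sigma},\qquad S_n=\sum_{j\le n}\zeta_j,\qquad\mathcal H_n=\sigma(Y,\ \pi_j:\ j>n),$$

$$\mu_n=\mathbb E[S_n\mid\mathcal H_n],\qquad g_n=\mathbb E\mu_n^2\in[0,n],\qquad c_n=\mathbb E[\mu_n\zeta_n].$$

Thus $g_n$ is the part of the variance of $S_n$ that the hint and the past explain.

**Lemma 1 (Growth of the Explained Variance).** *For every hint and $1\le n\le R$,*

$$g_n-g_{n-1}\le2c_n-c_n^2. \tag{9}$$

*Proof.* The variable $\zeta_n$ is $\mathcal H_{n-1}$-measurable and independent of $S_{n-1}$, so $\mathbb E[\zeta_n\mu_{n-1}]=\mathbb E[\zeta_nS_{n-1}]=0$. Consider the martingale increment

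$$\Delta=\mathbb E[S_n\mid\mathcal H_{n-1}]-\mu_n=\zeta_n+\mu_{n-1}-\mu_n.$$

It is orthogonal to $\mu_n$, so $\mathbb E\Delta^2=1+g_{n-1}-g_n$. Also $\mathbb E[\Delta\zeta_n]=1-c_n$. The Cauchy–Schwarz inequality gives $(1-c_n)^2\le1+g_{n-1}-g_n$, which is (9). ∎

### C. Hints That Ignore the Order of Prices

Call a hint *order-blind* if the joint law of $(Y,\pi)$ is invariant under permutations of the prices. Examples are functions of the mean price, of $N$, or of the offline threshold, which is the $\lceil k\rceil$-th smallest price.

**Proposition 3 (Limit of Order-Blind Hints).** *Every order-blind hint with $\mathcal I(Y;\pi)\le I$ satisfies*

$$\operatorname{Gap}(\mathcal G^{w,Y})\ge\frac{\sigma^2}{2\rho}(L-2I)^+-C. \tag{10}$$

*For $I=\ln M$, a rounding of $N$ to at most $M$ values attains this bound up to $O(1)$.*

The proof is in Appendix C.

## IV. Case Studies

The following examples are consequences of Section III and involve no simulation.

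### A. Comparing Windows and Hints

Let $L>0$ and $r=2\ln M/L\le1$, and measure savings in units of $\sigma^2/(2\rho)$. Up to $O(1)$, the best order-blind hint saves $2\ln M$. This equals the saving from multiplying the window by $M^2$. The best unrestricted hint saves

$$L-\Psi(L,\ln M)=\frac{8\ln M}{(1+r)^2}.$$

When $1\ll\ln M\ll L$, this is four times as much, and it corresponds to multiplying the window by $M^{8-o(1)}$. Table I compares the three options.

**Table I.** Resources needed, to leading order as $R\to\infty$, to remove a given share of the forecast-free gap. Decimal exponents are rounded.

| Share removed | Window only: $w$ | Order-blind hint only: $M$ | Best hint only: $M$ |
|---|---|---|---|
| 1/4 | $R^{1/4}$ | $R^{1/8}$ | $R^{0.036}$ |
| 1/2 | $R^{1/2}$ | $R^{1/4}$ | $R^{0.086}$ |
| 3/4 | $R^{3/4}$ | $R^{3/8}$ | $R^{1/6}$ |
| 1 | $R$ | $R^{1/2}$ | $R^{1/2}$ |

By (6), the optimal gap stays bounded exactly when $(L-2\ln M)^+=O(\sqrt L)$. For order-blind hints the condition is $(L-2\ln M)^+=O(1)$.

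### B. The Buffered Average Policy

For the algorithm of [1], the lower bound applies with $w=1$, whatever window is used.

**Corollary 2.** *Run Algorithm 1 of [1] as printed, with exact forecasts and a fixed coordinatewise rule for ties, on a vehicle that forms its own group. Select $(V_g,\alpha_g,w)$ from a list of $M$ triples, possibly using the realized prices, so that the resulting schedule almost surely meets the vehicle's constraints. Then its expected gap is at least $\frac{\sigma^2}{2\rho}\Psi(\ln R,\ln M)-C$.*

*Proof.* We use the forward time $t$ of [1]. Its subproblems P3 and P3′ have a linear objective and box constraints. Apart from ties, the plan made at time $t-\tau$ therefore uses full power at time $t$ if $V_g\pi(t)<q_g(t-\tau)+z_g(t-\tau)$, and zero power otherwise. The implemented power is the average of these plans over $0\le\tau<w$.

The queues at any time depend only on demands and powers in earlier slots. By induction, for fixed parameters the power at time $t$ depends only on prices up to $t$. Apply (7) with window one and with the selected triple as the hint. ∎

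By Proposition 2(b), about $\sqrt R$ suitably designed settings per vehicle give a bounded gap with no forecast at all. A cost close to the offline optimum is thus not evidence of good forecasting unless the parameters were fixed on separate data. This is a qualitative point about the experiments in [1], since their market prices need not satisfy Assumption 1.

### C. Prediction Error

Suppose that each price is revealed $w-1$ slots ahead with probability $1-\varepsilon$, independently, and otherwise only in its own slot. By (5), the optimal gap is

$$\frac{\sigma^2}{2\rho}\big(\ln R-(1-\varepsilon)\ln w\big)+O(1).$$

Percentage error does not determine the value of a forecast. The forecast $1.15\,\pi_n$ has a 15% error, yet it carries the same information as an exact one.

## V. Conclusion

For one vehicle facing i.i.d. regular prices, we determined the optimal cost gap up to an additive constant. The result covers every forecast, and also the best combination of an exact window with an $M$-valued choice made in hindsight. Extending a window brings only logarithmic savings, while a well-designed parameter with few values can replace a much longer window.

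We have not computed the additive constant, and for stays of about a hundred slots it may be comparable to the main term. Algorithm 1 also needs conditional expectations, which may be costly to evaluate. Correlated prices and shared station capacity remain open.

## Appendix A: Proof of Proposition 1

Let $\Phi=\mathbb E\sum_n\pi_n\xi_n$. We show that the optimal expected cost under $\mathcal G$, and the expected cost of Algorithm 1, both equal

$$\Phi+\frac1{2\rho}\sum_n\frac{e_n}{n^2}+O(1). \tag{A.1}$$

With full information $e_n=0$, so the expected offline value is $\Phi+O(1)$, and (4) follows.

We may assume $R\ge16$. Then $n_1=1$, $n_i\asymp i^4$ and $\ell_i\asymp i^3$. Write $\|\cdot\|_s$ for the $L^s$ norm.

**Step 1: The forecast martingale.** Let $D_i=\mathbb E[k-N\mid\mathcal G_{n_i}]$ for $1\le i\le m$, and $D_{m+1}=0$. Note that $D_1=k-N$. Define

$$d_i=D_i-D_{i+1},\qquad u_i=\sum_{j=i}^m\frac{d_j}{n_j},\qquad W=\sum_{j=1}^m\frac{\mathbb Ed_j^2}{n_j}.$$

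The sequence $u_m,\dots,u_1$ is a martingale. Since the $d_j$ are orthogonal,

$$\sum_i\ell_i\,\mathbb Eu_i^2=W=\mathbb E[u_1(k-N)]. \tag{A.2}$$

Put $\bar e_i=e_{n_i}$ and $\bar e_{m+1}=\sigma^2R$, so that $\mathbb Ed_i^2=\bar e_{i+1}-\bar e_i$. Since $\bar e_i\le Ci^4$, summation by parts gives

$$\sum_{i=2}^m(\bar e_i-\bar e_{i-1})\,i^{-5}\le C,\qquad W=\sigma^2+\sum_{i=2}^m\bar e_i\Big(\frac1{n_{i-1}}-\frac1{n_i}\Big). \tag{A.3}$$

The last bracket equals $\sum_{n\in\mathcal B_i}1/(n(n-1))=O(i^{-5})$. For $n\in\mathcal B_i$ we have $\bar e_{i-1}\le e_n\le\bar e_i$. Together with $e_n\le n$, this yields

$$W=\sum_n e_n/n^2+O(1). \tag{A.4}$$

For $j\le m$, the difference $D_1-D_j$ is minus the error in predicting $\sum_{n\le n_j}(\xi_n-\kappa)$. Hence $\|D_1-D_j\|_4\le Cj^2$, and the same bound holds for $j=m+1$. It follows that $\|D_i-D_j\|_4\le Cj^2$ for $i\le j$. Summation by parts now gives

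$$u_i=\frac{D_i-D_{m+1}}{n_m}+\sum_{j=i+1}^m(D_i-D_j)\Big(\frac1{n_{j-1}}-\frac1{n_j}\Big),\qquad\|u_i\|_4\le Ci^{-2}. \tag{A.5}$$

**Step 2: A bound for all thresholds at once.** A threshold may depend on the prices in its own block, so we need a uniform estimate. Let

$$Z_i(y)=\sum_{n\in\mathcal B_i}\big[\mathbb 1\{\pi_n\le p+y\}-\xi_n-(F(p+y)-\kappa)\big].$$

We claim that

$$\Big\|\sup_{|y|\le a}|Z_i(y)|\Big\|_4\le C(i^3a)^{1/2}\qquad(a\ge i^{-2}). \tag{A.6}$$

Represent $\pi_n=F^{-1}(U_n)$ with independent uniform $U_n$. For $y\ge0$, we have $Z_i(y)=\sum_n(\mathbb 1\{\kappa<U_n\le\kappa+t\}-t)$, where $t=F(p+y)-\kappa\le\min\{Cy,1-\kappa\}$. Divided by $1-t$, this sum is a martingale in $t$. Its fourth moment before the division is at most $3(\ell_it)^2+\ell_it$. Doob's inequality proves (A.6) for $y\ge0$, and $y<0$ is symmetric.

Taking $a=\max\{1,\pi_{\max}\}$ gives

$$\big\|\sup_y|Z_i(y)|\big\|_4\le Ci^{3/2}. \tag{A.7}$$

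Next, put $\Gamma_{i,a}=\sum_{j\ge0}2^{1-j}a^{-1}\sup_{|y|\le2^ja}|Z_i(y)|$. For $a\ge i^{-2}$, (A.6) implies

$$|Z_i(y)|\le\Gamma_{i,a}(|y|+a)\ \text{ for all }y,\qquad\|\Gamma_{i,a}\|_4\le C(i^3/a)^{1/2}. \tag{A.8}$$

Let $\varphi_n(y)=\int_0^y(\mathbb 1\{\pi_n\le p+z\}-\xi_n)\,dz$. Minimizing $(\pi_n-p-y)x$ over $x\in[0,1]$ shows that

$$(\pi_n-p)(x-\xi_n)\ge y(x-\xi_n)-\varphi_n(y), \tag{A.9}$$

with equality at $x=\mathbb 1\{\pi_n\le p+y\}$. By (2) and (A.8),

$$\Big|\sum_{n\in\mathcal B_i}\varphi_n(y)-\frac{\rho\ell_iy^2}{2}\Big|\le C\ell_i|y|^3+\Gamma_{i,a}|y|(|y|+a). \tag{A.10}$$

**Step 3: Lower bound.** We use a martingale multiplier, as in information-relaxation duality [19]. Let $x$ be any policy. Since $\mathbb E\sum_n(x_n-\xi_n)=0$, its expected cost minus $\Phi$ equals $\mathbb E\sum_n(\pi_n-p)(x_n-\xi_n)$.

Apply (A.9) on block $i$ with $y=\lambda_i:=u_{\max\{i-1,1\}}/\rho$. For $n\in\mathcal B_i$, both $x_n$ and $\xi_n$ are measurable with respect to $\mathcal G_{n_{\max\{i-1,1\}}}$. The martingale property and (A.2) give

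$$\sum_i\sum_{n\in\mathcal B_i}\mathbb E[\lambda_i(x_n-\xi_n)]=\mathbb E[u_1(k-N)]/\rho=W/\rho.$$

By (A.2) and (A.3),

$$\rho^2\sum_i\ell_i\,\mathbb E\lambda_i^2=W+\sum_{i\ge2}\frac{\ell_i(\bar e_i-\bar e_{i-1})}{n_{i-1}^2}\le W+C.$$

Take $a=i^{-2}$ and $y=\lambda_i$ in (A.10). By (A.5) and Hölder's inequality, its right side has expectation $O(i^{-3}+i^{-3/2})$, which is summable. The expected cost is therefore at least

$$\Phi+W/\rho-W/(2\rho)-C=\Phi+W/(2\rho)-C.$$

**Step 4: The queue of Algorithm 1.** Put $y_i=\theta_i-p$. By (2), $|y_i|\le C|v_i|$. The definition of $\theta_i$ gives

$$\sum_{n\in\mathcal B_i}(\tilde x_n-\xi_n)=\ell_i\bar v_i+Z_i(y_i). \tag{A.11}$$

At the start of block $i$, we have $n_iv_i=D_i+q-k+\sum_{n>n_i}\xi_n$. The updates of $q$ thus imply

$$n_{i-1}v_{i-1}=n_iv_i+d_{i-1}-\ell_iv_i-Z_i(y_i)\qquad(i\ge2).$$

Since $v_m=u_m$, it follows that

$$v_i=u_i+\epsilon_i,\qquad\epsilon_i=-\sum_{j>i}Z_j(y_j)/n_{j-1}.$$

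First, (A.7) gives $\|\epsilon_i\|_4\le Ci^{-3/2}$, and hence $\|v_i\|_4+\|y_i\|_4\le Ci^{-3/2}$. Next, (A.8) with $a=i^{-3/2}$ gives $\|Z_i(y_i)\|_2\le Ci^{3/4}$, and hence $\|\epsilon_i\|_2\le Ci^{-9/4}$. With (A.5), we obtain

$$\mathbb Ev_i^2\le\mathbb Eu_i^2+Ci^{-17/4},\qquad\|y_i\|_2\le Ci^{-2}. \tag{A.12}$$

**Step 5: The cost of Algorithm 1.** Equality holds in (A.9) for $\tilde x_n$ with $y=y_i$. Combining this with (2), (A.8), (A.10) and (A.11), for $a=i^{-3/2}$, gives

$$\sum_{n\in\mathcal B_i}(\pi_n-p)(\tilde x_n-\xi_n)\le\frac{\ell_iv_i^2}{2\rho}+C\ell_i|v_i|^3+2\Gamma_{i,a}|y_i|(|y_i|+a).$$

The second term has expectation $O(i^{-3/2})$. By Hölder's inequality with exponents $4,2,4$, the third has expectation $O(i^{9/4-2-3/2})=O(i^{-5/4})$. Summing over $i$ with (A.2) and (A.12),

$$\mathbb E\sum_n(\pi_n-p)(\tilde x_n-\xi_n)\le W/(2\rho)+C. \tag{A.13}$$

The last block has one slot, so the final virtual backlog is $\xi_1-\tilde x_1+\bar v_1$, of absolute value at most 2. Also $|v_i-\bar v_i|\le\delta^{-3}v_i^4$. Therefore

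$$\mathbb E\Big|k-\sum_n\tilde x_n\Big|\le2+C\sum_ii^3\,i^{-6}\le C. \tag{A.14}$$

Finally, consider the first slot with $x_n\ne\tilde x_n$. If $x_n<\tilde x_n$, all later $x_j$ are $0$. If $x_n>\tilde x_n$, all later $x_j$ are $1$. In either case all differences have one sign, so $\sum_n|x_n-\tilde x_n|=|k-\sum_n\tilde x_n|$.

By (A.13) and (A.14), the expected cost of Algorithm 1 is at most $\Phi+W/(2\rho)+C$. Together with Step 3 and (A.4), this proves (A.1). ∎

## Appendix B: Proof of Proposition 2

**Step 1: Reduction.** We have $\mathcal G_n^{w,Y}=\mathcal H_{(n-w)^+}$, so

$$\sum_n\frac{e_n}{n^2}=\sigma^2\sum_{n=1}^{R-w}\frac{n-g_n}{(n+w)^2}.$$

The terms with $n\le w$ sum to at most 1. For $n>w$, changing the denominator to $n^2$ costs at most $\sum_{n>w}2w/n^2\le2$. Adding the terms with $\max\{w,R-w\}<n\le R$ costs at most 1. Proposition 1 then gives

$$\operatorname{Gap}(\mathcal G^{w,Y})=\frac{\sigma^2}{2\rho}(L-A)+O(1),\qquad A=\sum_{n=w+1}^R\frac{g_n}{n^2}. \tag{B.1}$$

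**Step 2: The information constraint.** Let $\iota_n=\mathcal I(Y;\pi_n\mid\pi_{n+1},\dots,\pi_R)$. By the chain rule, $\sum_n\iota_n\le I$. Since the prices are independent, $\iota_n$ is the expected relative entropy of the law of $\pi_n$ given $\mathcal H_n$, with respect to $F$.

Recall the Donsker–Varadhan inequality: $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f$ for bounded $f$. Applied conditionally, it shows that every bounded $\mathcal H_n$-measurable $\vartheta$ satisfies

$$\mathbb E[\vartheta\zeta_n]\le\iota_n+\mathbb E\psi(\vartheta),\qquad\psi(t)=\ln\mathbb Ee^{t\zeta_1}\le t^2/2+C|t|^3.$$

Take $\vartheta=\beta\mu_n/n$ with $0\le\beta\le1$. By Jensen's inequality, $\mathbb E|\vartheta|^3\le n^{-3}\mathbb E|S_n|^3\le Cn^{-3/2}$. Summing over $n$,

$$\beta\sum_{n=w+1}^R\frac{c_n}{n}\le I+\frac{\beta^2}{2}A+C. \tag{B.2}$$

**Step 3: Proof of (a).** If $2I\ge L$, the claim follows from $\operatorname{Gap}\ge0$. Otherwise set $r=2I/L$ and $\gamma=2r/(1+r)\in[0,1)$. Lemma 1 and $(c_n-\gamma)^2\ge0$ give

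$$g_n-g_{n-1}\le\gamma^2+2(1-\gamma)c_n.$$

Divide by $n$ and sum over $w<n\le R$. Since $0\le g_n\le n$, summation by parts shows that the left side is at least $A-C$. Applying (B.2) with $\beta=1/(2-\gamma)\in[1/2,1]$, we obtain

$$A\le\gamma^2L+2(1-\gamma)(2-\gamma)I+\frac{1-\gamma}{2-\gamma}A+C.$$

Our choice of $\gamma$ gives $2(2-\gamma)I=\gamma L$. Hence $A\le\gamma(2-\gamma)L+C$, and

$$L-A\ge(1-\gamma)^2L-C=\Big(\frac{1-r}{1+r}\Big)^2L-C.$$

With (B.1), this proves (7).

**Step 4: A quantizer.** We use a simple case of Pierce's bound [20] and include its proof. Put $t=\lfloor(M+1)/2\rfloor$. Let $\mathcal Q_M$ round toward zero to the levels $\pm j/(t-j)$, $0\le j<t$. There are $2t-1\le M$ levels.

The distance from a level $z\ge0$ to the next one is at most $2(1+z)^2/t$. Beyond the last level, $1+|X|\ge t$, so the error is at most $(1+|X|)^2/t$. Since $t\ge M/2$,

$$|X-\mathcal Q_M(X)|\le4(1+|X|)^2/M\qquad\text{for all }X. \tag{B.3}$$

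**Step 5: Proof of (b).** If $M=1$ or $L=0$, the claim follows from (B.1) and $A\ge0$. Otherwise take $r\in(0,1]$ and $\omega_n$ from (8), and let $T_n=\sum_{j\le n}\omega_j\zeta_j$. Direct integration and Jensen's inequality give

$$\mathbb E[S_nT_n]=\frac{2n^{(1+r)/2}}{1+r},\qquad\mathbb ET_n^2\le\frac{n^r}{r}. \tag{B.4}$$

Let $s^2=R^r/r$, and define the hint $Y=s\,\mathcal Q_M(T_R/s)$ with error $\nu=T_R-Y$. The $\zeta_j$ are independent, centered and bounded, so $\mathbb E(T_R/s)^4\le C$. By (B.3) and $M^2\ge(R/w)^r$,

$$\mathbb E\nu^2\le Cs^2/M^2\le Cw^r/r. \tag{B.5}$$

The variable $T_n-\nu=Y-(T_R-T_n)$ is $\mathcal H_n$-measurable. Put $\beta_n=\frac{2r}{1+r}n^{(1-r)/2}$. The conditional mean $\mu_n$ predicts $S_n$ at least as well as $\beta_n(T_n-\nu)$ does. With (B.4), this gives

$$g_n\ge\frac{4r}{(1+r)^2}\,n-2\beta_n\mathbb E[S_n\nu]-2\beta_n^2\|T_n\|_2\|\nu\|_2-\beta_n^2\mathbb E\nu^2. \tag{B.6}$$

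Divide by $n^2$ and sum over $w<n\le R$. We bound the three error terms uniformly in $r$.

By (B.4) and (B.5), the last two contribute at most

$$Cr\,w^{r/2}\sum_{n>w}n^{-1-r/2}+Cr\,w^r\sum_{n>w}n^{-1-r}\le C.$$

For the first, write $U=\sum_{n=w+1}^R\beta_nS_n/n^2$ as a linear combination of the $\zeta_j$. The coefficient of $\zeta_j$ lies between $0$ and $6r\max\{j,w\}^{-(1+r)/2}$. Therefore

$$\mathbb EU^2\le36r^2(w^{-r}+w^{-r}/r)\le72\,r\,w^{-r},$$

and (B.5) gives $|\mathbb E[U\nu]|\le C$.

Thus $A\ge4rL/(1+r)^2-C$, that is, $L-A\le\Psi(L,\ln M)+C$. By Proposition 1, Algorithm 1 attains (B.1), which proves (b). ∎

## Appendix C: Proof of Proposition 3

For an order-blind hint, $\zeta_1,\dots,\zeta_n$ are exchangeable given $\mathcal H_n$. Hence $\mathbb E[\zeta_n\mid\mathcal H_n]=\mu_n/n$ and $c_n=g_n/n$. With $\beta=1$, inequality (B.2) becomes $A\le I+A/2+C$, so $A\le2I+C$. Together with (B.1) and $\operatorname{Gap}\ge0$, this proves (10).

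For the upper bound, take $Y=\sqrt R\,\mathcal Q_M(S_R/\sqrt R)$, which is a function of $N$. By (B.3), $\mathbb E(S_R-Y)^2\le CR/M^2$. Predicting $S_n$ by $Y-(S_R-S_n)$ or by zero gives

$$n-g_n\le\min\{n,\ CR/M^2\}.$$

Split the sum in (B.1) at $n_*=\max\{w,R/M^2\}$. Then

$$L-A\le\sum_{w<n\le n_*}\frac1n+\sum_{n>n_*}\frac{Cn_*}{n^2}+C\le(L-2\ln M)^++C.$$

The claim follows from (B.1). ∎
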